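# Fractional Complexity in Convex Scenario Design

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the model of Berger and Jungers in which the risk (violation probability) of a solution computed from $N$ scenarios has distribution $\mathrm{Beta}(\theta,N-\theta+1)$, with the complexity $\theta$ fitted as a real number. The model is known to be exact when $\theta$ is an integer that counts the support constraints. We ask for which other values it can be exact. We prove that a convex scenario program in $d$ variables can have this risk distribution at every sample size $N>\theta$ if and only if $\theta$ lies in the real interval $[1,d]$. For instance, there is a smooth convex program in two variables of complexity exactly $3/2$. We also show that a non-integer complexity forces degeneracy, and that for $\theta<1$ the model stays at an explicit distance from the risk distribution of every consistent algorithm, convex or not.

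## I. INTRODUCTION

This paper asks which numbers can be the complexity of a scenario design problem. In scenario design, a random constraint is replaced by $N$ independent samples of it, and the resulting solution is judged by its *risk*, the probability that it violates a new sample [2]–[4]. If the solution of a convex program is always determined by a unique set of $k$ samples, the risk has distribution $\mathrm{Beta}(k,N-k+1)$ [3], [4].

Berger and Jungers [1] use this formula as a statistical model. They replace $k$ by a real parameter $\theta>0$, estimate $\theta$ from the risks observed in repeated runs, and deduce the sample size to be used next. They prove convergence for problems of fixed complexity, where the true parameter is an integer. Their estimator, however, ranges over all positive reals. Suppose that it settles at $3/2$. No solution is determined by one and a half samples, so it is tempting to conclude that the model only approximates the true distribution.

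We show that this conclusion is not valid. For every real $\theta\ge1$, we construct a convex program whose risk has distribution exactly $\mathrm{Beta}(\theta,N-\theta+1)$ for all $N>\theta$ simultaneously (Section III). The program has a linear cost, smooth constraints and a unique solution. It uses $\lceil\theta\rceil$ variables, which is the smallest possible number. We also show that no value $\theta<1$ occurs, which completes the classification (Section IV).

### Comparison with the literature

The exact Beta law was established for fully-supported convex programs in [3], [4], and extended to certain discarding schemes in [5]. The most general version that we know is due to Calafiore [6], and covers the decision rules that have a "projective boundary" of fixed size. Analogous Gamma laws hold for Poisson processes [10]. In all these results the first parameter counts sample points, so it is an integer. We are not aware of an earlier scenario problem that obeys the law with a non-integer parameter.

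Problems with a random number of support constraints are treated in [6], [7] under non-degeneracy. The works [8], [9] allow degeneracy and give bounds on the risk, which in [9] are sharp in the worst case. It is also shown in [9] that every LP-type rule can be represented, on a given finite list, by a linear program of suitable dimension. Our task is different: one program, in a prescribed dimension, must reproduce a given distribution at every sample size.

We borrow several ideas. The measure (8) below describes the gaps in the range of a stable subordinator started at a random point, and the computation leading from it to a Beta law is that of the generalized arcsine law [11, Ch. III]. Sampling uniform points in such gaps is classical; see [12], [13]. These gaps are random, however. Our main work is to produce the same gap measure deterministically, in a form that smooth convex constraints can encode. Lemma 3 is a measure-theoretic version of the greedy coloring of interval graphs. Proposition 5 combines the identity of Efron [14] and Gärtner and Welzl [15] with Buchta's variance identity [16], to which we add a term for degeneracy.

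*Notation.* We write $[n]=\{1,\dots,n\}$, $a_+=\max\{a,0\}$ and $x_{<j}=(x_1,\dots,x_{j-1})$. The Beta function is $B$, and $|S|$ is the Lebesgue measure of $S\subseteq\mathbb R$. An open interval $(s,t)$ is identified with the pair of its endpoints. A family of sets *fills* a set if its members are pairwise disjoint, lie in that set, and cover it up to a null set. All maps are assumed measurable.

## II. PROBLEM STATEMENT

Let $g_1,g_2,\ldots$ be i.i.d. constraints, drawn according to $\mathsf P$ from a set $\mathcal G$ of functions $g:\mathsf X\to\mathbb R$. An algorithm $\mathsf A$ maps each finite list of constraints, possibly empty, to a point of $\mathsf X$ that does not depend on the order of the list. We write
$$x_N^\star=\mathsf A(g_1,\dots,g_N),\qquad V_N=\mathsf P\{g:g(x_N^\star)>0\},\qquad C(\epsilon,N)=\Pr[V_N\le\epsilon].$$
As in [8], the problem $(\mathcal G,\mathsf P,\mathsf A)$ is called *consistent* if for all $0\le N<M$, almost surely,
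$$x_M^\star=x_N^\star\iff g_i(x_N^\star)\le0\ \text{ for all }N<i\le M. \tag{1}$$
Conditioning on the first $N$ constraints then gives
$$\Pr[x_M^\star=x_N^\star]=\mathsf E\big[(1-V_N)^{M-N}\big]. \tag{2}$$

A *convex scenario program in $d$ variables* is a problem in which $\mathsf A$ returns the solution of
$$\min_{x\in\mathsf X}\ c^\top x\quad\text{s.t.}\quad g_i(x)\le0\quad\forall i\in[N]. \tag{3}$$
Here $\mathsf X\subseteq\mathbb R^d$ is closed and convex, each $g\in\mathcal G$ is convex and continuous, and the solution exists and is unique for every finite list. Such problems are consistent.

A sampled constraint is a *support constraint* if its removal changes the solution. Program (3) has at most $d$ support constraints [2]. A problem is *non-degenerate* if, almost surely, the support constraints alone give the same solution as the whole sample.

**Definition 1.** A problem has *exact complexity* $\theta>0$ if $V_N\sim\mathrm{Beta}(\theta,N-\theta+1)$ for every integer $N>\theta$, that is, if $V_N$ has the density
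$$f_\theta(v,N)=\frac{v^{\theta-1}(1-v)^{N-\theta}}{B(\theta,N-\theta+1)}.$$

This is the parametrization of [1]. We will use its moments
$$\int_0^1(1-v)^{M-N}f_\theta(v,N)\,\mathrm dv=\prod_{n=N+1}^M\Big(1-\frac\theta n\Big). \tag{4}$$

**Problem 1.** Determine the exact complexities of consistent problems and, for each $d$, those of convex scenario programs in $d$ variables.

The following example shows how a fraction can arise from rounding.

**Example 1.** Let $\alpha\in(0,1)$. A scenario is a pair $(u,\lambda)$ of independent variables, where $u$ is uniform on $(0,1)$ and $\lambda>0$ has density proportional to $\lambda^{-1-\alpha}[1-(1-\lambda)_+^\alpha]$. A decision is an interval $[a,b]$, and the constraint is $u\in[a,b]$.

The algorithm finds the scenario $(u,\lambda)$ with the smallest $u$ and sets $a=u$ and $h=\lambda u$. It obtains $b$ by rounding $\max_iu_i$ up to the grid $1,1-h,1-2h,\dots$. On the empty list it returns the empty interval. This problem is consistent.

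If $b=1-jh$, the risk is $v=a+jh$. The pair $(u,\lambda u)$ has density proportional to $h^{-1-\alpha}[a_+^\alpha-(a-h)_+^\alpha]$ at $(a,h)$. The sum of these values over $a=v-jh$, $j\ge0$, telescopes to $h^{-1-\alpha}v^\alpha$. Hence, for $N\ge2$, the density of $V_N$ is proportional to
$$v^\alpha\int_0^\infty h^{-1-\alpha}\big[(1-v)^{N-1}-(1-v-h)_+^{N-1}\big]\,\mathrm dh.$$
By scaling, this is a constant times $v^\alpha(1-v)^{N-1-\alpha}$. The exact complexity is therefore $1+\alpha$. ◁

Example 1 is not a convex program, and it reads its grid from an extra label carried by one scenario. In the next section, the grid is a function of the other decision variables alone, and it is encoded by constraints that are smooth in these variables.

## III. PROPOSED APPROACH

Throughout this section, a scenario is a number $u$ drawn uniformly from $(0,1)$. We choose *scores* $p_1,\dots,p_d$, where $p_j(u,x)$ depends only on $u$ and $x_{<j}$. The scenario $u$ requires $p_j(u,x)\le x_j$ for all $j\in[d]$, and the decision is defined by the recursion
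$$x_j=\max_{i\in[N]}p_j(u_i,x),\qquad j=1,\dots,d. \tag{5}$$
We first show that (5) is a convex program in suitable coordinates. We then choose $k$ scores that give complexity $k$, and finally one more score that adds a fraction.

### A. From recursive maxima to convex programs

**Proposition 1.** Assume that the scores are $C^\infty$ in $x$, and that they and their $x$-derivatives of order at most two are bounded on bounded sets, uniformly in $u$. Then there is a convex scenario program in $d$ variables whose solution has the same risk as (5) for every nonempty sample. Its domain is a box, its feasible sets have nonempty interior, and each scenario imposes $d$ convex $C^\infty$ inequalities.

*Proof.* We use the coordinates $y_j=x_j+\Lambda_j\|y_{<j}\|_2^2$, so that $x$ is a polynomial function $x(y)$. The inequality $p_j(u,x)\le x_j$ becomes
$$F_j(u,y_{<j}):=p_j(u,x(y))+\Lambda_j\|y_{<j}\|_2^2\le y_j.$$
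Choose $\Lambda_j$ and $Y_j=[-R_j,R_j]$ by induction on $j$, as follows. By the bound on the second derivatives, a large $\Lambda_j$ makes $F_j(u,\cdot)$ convex on $Y_1\times\dots\times Y_{j-1}$ for all $u$. Then take $R_j$ strictly larger than the supremum of $|F_j|$ over $u$ and this box.

Let $\mathsf X=\prod_jY_j$ and $g_u(y)=\max_j(F_j(u,y_{<j})-y_j)$. The points of $\mathsf X$ near $(R_1,\dots,R_d)$ satisfy every constraint. Let $K$ be a common Lipschitz constant of the $F_j(u,\cdot)$ for the $\ell^1$-norm, and let $c_j=(2K+2)^{-j}$.

The point (5) has coordinates $y_j^\star=\max_iF_j(u_i,y_{<j}^\star)$, so it lies in $\mathsf X$ and is feasible. Let $y$ be any feasible point and $e=y-y^\star$. Then $e_j\ge-K\sum_{l<j}|e_l|$, which implies $e_j\ge|e_j|-2K\sum_{l<j}|e_l|$. Hence
$$c^\top e\ge\sum_l|e_l|\Big(c_l-2K\sum_{j>l}c_j\Big)\ge\frac1{2K+1}\sum_lc_l|e_l|.$$
Thus $y^\star$ is the unique minimizer. For the empty list, the unique minimizer is the lower corner of $\mathsf X$. ∎

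### B. The integer part

Fix an integer $k\ge1$ and define
$$p_1(u,x)=u,\qquad p_{j+1}=p_j\cdot(x_j-p_j)\quad(1\le j<k). \tag{6}$$
For $x\in\mathbb R^k$ and $0\le j\le k$, let
$$S_j(x)=\{u\in(0,1):p_l(u,x)<x_l\ \ \forall l\in[j]\},\qquad w_j(x)=1-|S_j(x)|.$$
Each $p_j$ is a polynomial in $u$ of degree $2^{j-1}$ with leading coefficient $\pm1$, so its level sets are finite. Hence $w_j(x)$ is the probability that one of the first $j$ inequalities is violated. By dominated convergence, the map $x\mapsto w(x)=(w_1(x),\dots,w_k(x))$ is continuous.

Let $m$ be $k!$ times the Lebesgue measure on $\mathbb R^k$, and let
$$D=\{w\in\mathbb R^k:0<w_1<\dots<w_k<1\}.$$
Note that $m(D)=1$.

**Proposition 2.** Let $N\ge k$, and let $x\in\mathbb R^k$ be given by (5) and (6). Almost surely, the $k$ maxima are attained at unique and distinct indices. Given these indices and their scenarios, the other $N-k$ scenarios are i.i.d. uniform on $S_k(x)$. Each $x_j$ has an atomless distribution, and $w(x)$ has the following density with respect to $m$:
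$$\binom Nk(1-w_k)^{N-k},\qquad w\in D. \tag{7}$$

*Proof.* We proceed by induction. Let $0\le j<k$, and assume that, given the first $j$ maximizers, the other scenarios are i.i.d. uniform on $S_j(x)$. By (6), $p_{j+1}$ vanishes at these maximizers and is positive on $S_j(x)$. So $x_{j+1}$ is the maximum of $N-j$ conditionally i.i.d. atomless variables.

This maximum is attained at a unique new index. Given that index and its scenario, the remaining scenarios are i.i.d. uniform on $S_{j+1}(x)$. By the probability integral transform, $(1-w_{j+1})/(1-w_j)$ is conditionally distributed as the maximum of $N-j$ independent uniform variables. The Lebesgue density of $w(x)$ is therefore
$$\prod_{j=0}^{k-1}\frac{(N-j)(1-w_{j+1})^{N-j-1}}{(1-w_j)^{N-j}}=\frac{N!}{(N-k)!}(1-w_k)^{N-k}.\qquad∎$$

In particular $w_k(x)\sim\mathrm{Beta}(k,N-k+1)$, so the scores (6) give exact complexity $k$.

### C. The fractional part

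Let $\theta=k+\alpha$ with $\alpha\in(0,1)$, and let $\kappa=1/B(\theta,1-\alpha)$. Define a measure $\nu$ on the intervals $(s,t)$ with $0<s<t\le1$ by
$$\nu(\mathrm ds\times(r,1])=\kappa\,s^{\theta-1}(r-s)^{-\alpha}\,\mathrm ds,\qquad s<r<1. \tag{8}$$
Explicitly, $\nu$ has density $\kappa\alpha s^{\theta-1}(t-s)^{-1-\alpha}$ on $\{t<1\}$, and it equals $\kappa s^{\theta-1}(1-s)^{-\alpha}\mathrm ds$ on $\{t=1\}$.

For each $w\in D$, we divide $(w_k,1)$ into intervals that play the role of the grid cells in Example 1. We use two kinds of objects.

- A *tile* consists of an open set $E\subseteq\mathbb R^k$ and an open interval $(s(w),t(w))$ for each $w\in E$. The *intensity* of a countable family of tiles is the sum of the images of the measures $m|_E$ under the maps $w\mapsto(s(w),t(w))$.
- A *cut* is a pair $(E,q)$, where $E\subseteq\mathbb R^k$ is open and nonempty and $q\in\mathbb R$. At $w\in E$, it is the point $w_k+q$.

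The tiles and cuts *at $w$* are those whose set $E$ contains $w$.

**Lemma 1.** There are countably many tiles and cuts, with sets contained in $D$, such that the tiles have intensity $\nu$ and the following holds for almost every $w\in D$.

1. The tiles at $w$ fill $(w_k,1)$.
2. The cuts at $w$ lie in $(w_k,1)$ and outside the tiles at $w$.
3. If $(s,t)$ and $(s',t')$ are tiles at $w$ with $t\le s'$, then some cut at $w$ lies in $[t,s']$.
4. There are $\delta>0$ and a neighborhood of $w$ at every point of which all cuts are at most $1-\delta$.

The proof is given in the Appendix. The offset $q$ of a cut is constant on an open set, and this allows us to build a smooth score, as we now explain.

For an open dyadic cube $Q\subseteq\mathbb R^k$ of side at most one, let $G_Q=\bigcap_{x\in\bar Q}S_k(x)$. This set is open, by compactness of $\bar Q$. Call $Q$ *good* if $q\le|G_Q|$ for every cut $(E,q)$ such that $E$ meets $w(Q)$. The maximal good cubes are pairwise disjoint.

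Enumerate by $n=1,2,\dots$ the pairs formed by a maximal good cube $Q$ and a cut $(E,q)$. For the $n$th pair, let
$$U_n=\{x\in Q:w(x)\in E\},\qquad W_n=\{u\in G_Q:|G_Q\cap(0,u)|<q\}.$$
Since $U_n$ is open and bounded, there is a $C^\infty$ function $\psi_n$ that is positive on $U_n$ and zero elsewhere. Scale it so that all its derivatives of orders $0,\dots,n$ are bounded by $2^{-n}$. The last score is
$$p_{k+1}(u,x)=\sum_n\psi_n(x_1,\dots,x_k)\,\mathbf 1[u\in W_n]. \tag{9}$$
It satisfies the assumptions of Proposition 1, and it does not depend on $N$.

## IV. ANALYSIS OF THE CONSTRUCTION

Our main result solves Problem 1.

**Theorem 1.** Let $\theta>0$, and let $d\ge1$ be an integer.

(i) There is a consistent problem of exact complexity $\theta$ if and only if $\theta\ge1$.

(ii) There is a convex scenario program in $d$ variables of exact complexity $\theta$ if and only if $1\le\theta\le d$. In that case, one can take a box as domain, feasible sets with nonempty interior, and $\lceil\theta\rceil$ convex $C^\infty$ inequalities per scenario.

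The proof rests on three propositions. The first computes the risk of the program built above.

**Proposition 3.** With the scores (6) and (9), the decision (5) has risk $V_N\sim\mathrm{Beta}(\theta,N-\theta+1)$ for every $N\ge k+1$.

*Proof.* Let $x\in\mathbb R^k$ consist of the first $k$ coordinates of the decision, and let $w=w(x)$. By Proposition 2, almost surely, $w$ satisfies properties 1–4 of Lemma 1 and no coordinate of $x$ is dyadic.

*Step 1: $x$ lies in a good cube.* Take $\delta$ and the neighborhood from property 4. As the dyadic cube $Q\ni x$ shrinks, $G_Q$ increases to $S_k(x)$. So for small $Q$ we have $|G_Q|\ge1-w_k-\delta/2$, the set $w(Q)$ lies in the neighborhood, and $w_k(x')\ge w_k-\delta/2$ for all $x'\in Q$. Every cut $(E,q)$ with $E\cap w(Q)\ne\emptyset$ then satisfies
$$q\le1-\delta-(w_k-\delta/2)\le|G_Q|.$$
From now on, $Q$ is the maximal good cube containing $x$.

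*Step 2: the risk is the left endpoint of a tile.* Condition on the first $k$ maximizers. They lie outside $S_k(x)\supseteq G_Q$, so $p_{k+1}$ vanishes at them. For $u\in S_k(x)$, define
$$\rho(u)=\begin{cases}w_k+|G_Q\cap(0,u)|&\text{if }u\in G_Q,\\ w_k+|G_Q|+|(S_k(x)\setminus G_Q)\cap(0,u)|&\text{otherwise.}\end{cases}$$
The map $\rho$ sends the Lebesgue measure on $S_k(x)$ to the Lebesgue measure on $(w_k,1)$.

The indices $n$ with $\psi_n(x)>0$ correspond exactly to the cuts at $w$. Since $Q$ is good, for such an index we have $u\in W_n$ if and only if $\rho(u)<w_k+q$. Thus $p_{k+1}(u,x)$ is a sum of positive weights, one for each cut lying strictly above $\rho(u)$.

Let $r$ be the smallest value of $\rho$ among the other $N-k$ scenarios. Then $x_{k+1}$ is the total weight of the cuts above $r$. A new scenario $u\in S_k(x)$ therefore violates the last inequality if and only if there is a cut in $(\rho(u),r]$.

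Almost surely, $r$ lies in a tile $(s,t)$ at $w$. If $\rho(u)\ge s$, there is no such cut, by property 2. For almost every $u$ with $\rho(u)<s$ there is one, by properties 1 and 3. Hence
$$V_N=w_k+(s-w_k)=s.$$

*Step 3: integration.* By Proposition 2, the pair $(w,r)$ has density $\binom Nk(N-k)(1-r)^{N-k-1}$ with respect to $m\otimes\mathrm dr$ on $\{w\in D,\ w_k<r<1\}$. Summing over the tiles, we get, for every bounded $\varphi\ge0$,
$$\mathsf E[\varphi(V_N)]=\binom Nk(N-k)\int\varphi(s)\int_s^t(1-r)^{N-k-1}\,\mathrm dr\ \nu(\mathrm ds,\mathrm dt).$$
By (8) and Fubini's theorem, the density of $V_N$ at $s$ is proportional to
$$s^{\theta-1}\int_s^1(r-s)^{-\alpha}(1-r)^{N-k-1}\,\mathrm dr=B(1-\alpha,N-k)\,s^{\theta-1}(1-s)^{N-\theta}.\qquad∎$$

The second proposition excludes $\theta<1$, even approximately and even at a single sample size.

**Proposition 4.** For every consistent problem, every $N\ge1$ and every $\theta\in(0,1)$,
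$$\sup_{\epsilon\in[0,1]}\Big|C(\epsilon,N)-\int_0^\epsilon f_\theta(v,N)\,\mathrm dv\Big|\ge\frac{2^{1-\theta}-1}4.$$

*Proof.* Let $\delta$ be the supremum. Every atom of $V_N$ has mass at most $2\delta$. Split a sample of size $2N$ into two halves, with solutions $x'$ and $x''$. Their risks are independent copies of $V_N$, so $\Pr[x'=x'']\le2\delta$.

By (2), each of the events $x_{2N}^\star=x'$ and $x_{2N}^\star=x''$ has probability $a=\mathsf E[(1-V_N)^N]$. Together they imply $x'=x''$, so $2a\le1+2\delta$. On the other hand, (4) and the inequality $1-\theta/n\ge(1-1/n)^\theta$ give
$$a=\int_0^1N(1-\epsilon)^{N-1}C(\epsilon,N)\,\mathrm d\epsilon\ge\prod_{n=N+1}^{2N}\Big(1-\frac\theta n\Big)-\delta\ge2^{-\theta}-\delta.$$
Hence $2^{1-\theta}\le1+4\delta$. ∎

The third proposition identifies what a real complexity measures.

**Proposition 5.** Consider a consistent problem of exact complexity $\theta$ and a sample of size $M>\theta+2$. Let $\sigma$ be the number of support constraints. Let $\tau$ be the number of pairs of non-support constraints whose joint removal changes the solution. With $\alpha=\theta-\lfloor\theta\rfloor$,
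$$\mathsf E[\sigma]=\theta,\qquad2\,\mathsf E[\tau]=\operatorname{Var}(\sigma)\ge\alpha(1-\alpha). \tag{10}$$
If the problem is non-degenerate, then $\theta$ is an integer and $\sigma=\theta$ almost surely.

*Proof.* By (1), if a subsample gives the solution $x_M^\star$, then so does every larger subsample. Hence exactly $\binom{M-\sigma}2-\tau$ pairs can be removed without changing the solution. By symmetry, (2) and (4),
$$\mathsf E[M-\sigma]=M-\theta,\qquad\mathsf E\big[(M-\sigma)(M-\sigma-1)-2\tau\big]=(M-\theta)(M-\theta-1).$$
This gives the two equalities in (10). The inequality holds for every integer-valued variable of mean $\theta$. Finally, non-degeneracy implies $\tau=0$, and hence $\operatorname{Var}(\sigma)=0$. ∎

*Proof of Theorem 1.* Proposition 4 shows that $\theta\ge1$ is necessary. For a convex program in $d$ variables we have $\sigma\le d$, so $\theta\le d$ by Proposition 5.

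Conversely, let $\theta\ge1$. Proposition 2 (for integer $\theta$) or Proposition 3 (otherwise), together with Proposition 1, gives a convex program in $\lceil\theta\rceil$ variables with the required properties. If $d>\lceil\theta\rceil$, add variables that range over $[0,1]$, have unit cost, and appear in no sampled constraint. ∎

**Remark 1.** In the program of Proposition 3, the first $k$ maximizers are support constraints and there are $k+1$ variables. Hence $\sigma\in\{k,k+1\}$, and the inequality in (10) is an equality. As measured by $\mathsf E[\tau]$, the program has the least degeneracy that its complexity allows.

**Remark 2.** The convergence of the likelihood in [1, Lemma 1] is stated for a real parameter. It implies that the estimate computed from repeated runs of our program at a fixed $N>\theta$ converges to $\theta$. Rounding this estimate can give the wrong sample size. With the values $\epsilon=0.1$ and $\beta=0.9$ used in [1], the smallest $N$ such that $C(\epsilon,N)\ge\beta$ is $22$, $30$ and $38$ for $\theta=1$, $3/2$ and $2$, respectively. By contrast, a limit below one always indicates a misspecified model if the problem is consistent. For $\theta=1/2$, Proposition 4 shows that the predicted confidence is off by more than $0.1$ at some risk level.

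## V. CONCLUSIONS

We determined the parameters for which the Beta model of [1] can be exact. They form the interval $[1,d]$ for convex programs in $d$ variables and the half-line $[1,\infty)$ for consistent problems. Non-integer values arise only through degeneracy.

Our constraints are smooth in the decision variable, but they are nonlinear and depend on the scenario in an irregular way. We do not know whether a linear program with finitely many inequalities per scenario can have a non-integer exact complexity.

## APPENDIX

We keep $k$, $\alpha$, $\theta$, $m$ and $\nu$ as in Section III. A map on a bounded open set $E\subseteq\mathbb R^k$ is called *regular* if it is continuous at almost every point. Its distribution is taken under $m|_E/m(E)$. Under a regular map, the preimage of an open set differs from its interior by a null set.

### A. Two auxiliary lemmas

**Lemma 2.** Let $E\subseteq\mathbb R^k$ be open, bounded and nonempty.

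(a) Every probability measure on a compact metric space is the distribution of a regular map on $E$.

(b) Let $J$ be a nonempty bounded open interval, with $|J|=m(E)$ if $k=1$. There are countably many cuts $(E_i,q_i)$ whose sets fill $E$, such that the regular function equal to $w_k+q_i$ on $E_i$ is uniform on $J$.

*Proof.* (a) The space is the image of the Cantor set under a continuous map $\pi$. Lift the measure by the Borel map $y\mapsto\min\pi^{-1}(y)$. The quantile function of the lifted measure is monotone and takes values in the Cantor set. Its composition with $\pi$ is thus continuous outside a countable subset of $(0,1)$, and sends the uniform distribution to the given one. Fill $E$ with open cubes, and apply this composition to the rescaled first coordinate on each cube.

(b) Take an open box $F$ with last factor $J$ and $m(F)=m(E)$. For a fine dyadic grid, both $E$ and $F$ contain closed grid cubes that cover at least half of their measure. Match the same number of cubes from each by translations, covering at least half of the measure. Remove these cubes and repeat on the remaining open sets. The interiors of the removed cubes fill $E$ and $F$. On each cube $E_i$ of $E$, let $q_i$ be the last coordinate of the translation vector. ∎

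For a measure $\mu$ on open intervals, let $\operatorname{cov}\mu(r)=\mu\{(s,t):s<r<t\}$.

**Lemma 3.** Let $\mu_1,\mu_2,\dots$ be finite measures on the nonempty open subintervals of $(0,1)$, with $\sum_i\operatorname{cov}\mu_i\le1$ almost everywhere. Assume that, for each $i$, $\mu_i$-almost all intervals contain a common nonempty open interval $O_i$. Then there are random, pairwise disjoint, possibly empty open intervals $I_1,I_2,\dots$ such that the distribution of $I_i$, restricted to nonempty intervals, is $\mu_i$.

*Proof.* Fix $n$, and keep the indices $i\le n$ with $|O_i|>2/n$. Shrink each interval to its largest open subinterval with endpoints in $n^{-1}\mathbb Z$, and round the resulting masses down to multiples of $n^{-3}$. For each $i$, this moves endpoints by at most $1/n$ and loses a mass of at most $1/n$.

Counting each mass $n^{-3}$ as one copy, we obtain a finite list of labeled intervals that covers each grid cell at most $n^3$ times. Color them in the order of their left endpoints. The earlier intervals that meet a given one all contain its first cell, so $n^3$ colors suffice for intervals of the same color to be disjoint. All intervals with label $i$ share a cell, so each color contains at most one of them. Pick a color uniformly at random, and let $I_i$ be its interval with label $i$. If there is none, let $I_i=(0,0)$.

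This defines a distribution on the compact space $\Delta^{\mathbb N}$, where $\Delta=\{(s,t):0\le s\le t\le1\}$. Take a subsequential weak limit as $n\to\infty$. Its marginals are the required ones. Disjointness passes to the limit because it is the closed condition $\min\{t,t'\}\le\max\{s,s'\}$. ∎

### B. Filling the space between two intervals

Let $J$ be an open interval of length $h$. A *joint of type $J$* is a triple $(E,z,z')$, where $E\subseteq\mathbb R^k$ is open, bounded and nonempty, and $z,z'$ are regular functions on $E$ that are uniform on $J$ and $J+4h$, respectively. Its *weight* is $\omega=m(E)/h$, and we require $\omega=1$ if $k=1$. Nothing is assumed about the dependence between $z$ and $z'$.

**Lemma 4.** For each $J$ there is a measure $\gamma_J$, concentrated on $\{\inf J\le s<t\le\sup J+4h\}$ and with density at most $18h^\alpha(t-s)^{-1-\alpha}$, that has the following property. For every joint $(E,z,z')$ of type $J$ and weight $\omega$, there are countably many tiles and cuts, with sets contained in $E$, such that the tiles have intensity $\omega\gamma_J$ and, at almost every $w\in E$:

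(a) the tiles fill $(z,z')$;

(b) the cuts lie in $(z,z')$ and outside the tiles;

(c) the point $z$ and the right endpoint of each tile are limits of strictly decreasing sequences of cuts.

*Proof.* Fix an integer $L\ge16$ with $L^\alpha\ge4$. We place two tiles and one cut at almost every point of $E$, in such a way that the remaining space consists of smaller joints. We then iterate.

*One step.* Let $\eta=h/L$, and fill $J$ with open intervals $J_1,\dots,J_L$ of length $\eta$. For $j,l\in[L]$, use hyperplanes to divide the interior of $\{z\in J_j,\ z'\in J_l+4h\}$ into $L$ open sets $E_{jil}$, $i\in[L]$, of equal measure. These sets fill $E$. Writing a dot for the union over an index, we have
$$m(E_{j\cdot\cdot})=m(E_{\cdot i\cdot})=m(E_{\cdot\cdot l})=\omega\eta,\qquad m(E_{ji\cdot})=m(E_{\cdot il})=m(E)/L^2. \tag{11}$$

By Lemma 2(b), place cuts on each $E_{\cdot i\cdot}$ whose location $b$ is uniform on $J_i+2h$. By Lemma 2(a), choose on each nonempty $E_{jil}$ a regular map $(s,t,s',t')$ that is uniform on
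$$(J_j+4\eta)\times(J_i+2h-4\eta)\times(J_i+2h+4\eta)\times(J_l+4h-4\eta).$$
Almost everywhere on $E$, the lengths $t-s$ and $t'-s'$ lie in $[h/2,3h]$, and
$$z<s<t<b<s'<t'<z'.$$
We take $(s,t)$ and $(s',t')$ as tiles on $E$. By (11), they are uniform on the squares
$$(J+4\eta)\times(J+2h-4\eta)\quad\text{and}\quad(J+2h+4\eta)\times(J+4h-4\eta),$$
respectively. Each thus contributes the density $\omega/h$ on its square.

The remaining space consists of the following $4L$ joints, all of weight $\omega$:

| Joint | Type |
|---|---|
| $(E_{j\cdot\cdot},z,s)$ | $J_j$ |
| $(E_{\cdot i\cdot},t,b)$ | $J_i+2h-4\eta$ |
| $(E_{\cdot i\cdot},b,s')$ | $J_i+2h$ |
| $(E_{\cdot\cdot l},t',z')$ | $J_l+4h-4\eta$ |

*Iteration.* Apply the same step to the new joints, and so on, counting the original joint as generation $0$. The two squares and the list of new types depend only on $J$. Hence the total intensity is $\omega\gamma_J$ for a measure $\gamma_J$ that depends only on $J$.

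By induction, the types of generation $n$ are obtained by dividing $4^n$ translates of $J$ into intervals of length $h_n=hL^{-n}$. The tiles placed in generation $n$ therefore contribute to $\gamma_J$ a density of at most
$$2\cdot4^n/h_n\le2h^\alpha h_n^{-1-\alpha}.$$
This density vanishes unless $t-s\in[h_n/2,3h_n]$. These ranges are disjoint for different $n$, so the density of $\gamma_J$ is at most $2\cdot3^{1+\alpha}h^\alpha(t-s)^{-1-\alpha}\le18h^\alpha(t-s)^{-1-\alpha}$.

At almost every $w$, the joints of generation $n$ occupy $4^n$ intervals of length at most $5h_n$. Their total length tends to zero, which proves (a) and the claim on the support. Property (b) holds by construction. For (c), note that $z$ and the right endpoint of each tile are left endpoints of joints. Such a point is then the left endpoint of a joint in every later generation, and each of these joints contains a cut. ∎

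Consider a joint in which $E$ is a box with last factor $J$, $z=w_k$ and $z'=z+4h$. Property (a) and Fubini's theorem give
$$\operatorname{cov}\gamma_J(r)=|\{z\in J:z<r<z+4h\}|\quad\text{for almost every }r. \tag{12}$$

### C. Proof of Lemma 1

*Outline of the proof.* We set aside a part of $\nu$ to fill joints. We lengthen the remaining intervals slightly to make room for these joints, and pack the lengthened intervals at random by Lemma 3. We then realize the random packing as a regular function of $w$ and fill the joints by Lemma 4.

*Part 1: the reserve.* Let $I$ be an interval with closure in $(0,1)$, and fill it with open intervals $J$ of equal length $h$. By Lemma 4, the measure $\sum_J\gamma_J$ has density at most $90h^\alpha(t-s)^{-1-\alpha}$, and it is concentrated on $\{\inf I\le s<t\le\sup I+4h\}$. For small $h$ we have $\sup I+4h<1$, and on this set $\nu$ has density at least $\kappa\alpha(\inf I)^{\theta-1}(t-s)^{-1-\alpha}$. So $\sum_J\gamma_J$ can be made smaller than any prescribed positive multiple of $\nu$.

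Fill $(0,1)$ with countably many such intervals $I$, and fill $D$ with countably many open cubes whose closures lie in $D$. Subdivide the intervals once for each $j\ge1$, and slice each cube along its last coordinate. Applying the above observation with summable multiples, we obtain

- for each $j\ge1$, a family $\mathcal J_j$ of open intervals that fills $(0,1)$, and
- a family $\mathcal E$ of open boxes $E$ that fills $D$, with last factors $J_E$ and weights $\omega_E=m(E)/|J_E|$,

such that all these intervals satisfy $0<\inf J$ and $\sup J+4|J|<1$, and
$$\gamma:=\sum_{j\ge1}\sum_{J\in\mathcal J_j}\gamma_J+\sum_{E\in\mathcal E}\omega_E\gamma_{J_E}\le\frac\nu2.$$
Note that $\omega_E=1$ if $k=1$.

*Part 2: the remainder.* On $\{t<1\}$, the measure $\nu-\gamma$ has a density $\phi$ lying between the density of $\nu$ and half of it. For each $t\in(0,1)$, the function $R(s,t)=\int_0^s\phi(s',t)\,\mathrm ds'$ therefore increases continuously from $0$ to $\infty$ as $s$ goes from $0$ to $t$.

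For $j\ge1$ and $J\in\mathcal J_j$, let $\nu_{j,J}$ be the restriction of $\nu-\gamma$ to $\{j-1\le R(s,t)<j,\ t\in J\}$. Its $t$-marginal is the Lebesgue measure on $J$. For $n\ge1$, let $\mu_n$ be the restriction of $\nu$ to $\{t=1,\ 1-\frac1n\le s<1-\frac1{n+1}\}$. Then
$$\nu=\gamma+\sum_{j,J}\nu_{j,J}+\sum_n\mu_n. \tag{13}$$

*Part 3: a random packing.* We apply Lemma 3 to the following measures:

- the image $\mu_E$ of $m|_E$ under $w\mapsto(0,w_k+4|J_E|)$, for each $E\in\mathcal E$;
- the image $\mu_{j,J}$ of $\nu_{j,J}$ under $(s,t)\mapsto(s,t+4|J|)$, for each $j$ and $J\in\mathcal J_j$;
- the measures $\mu_n$.

As common subintervals we can take $(0,\inf J_E)$, $(\sup J,\sup J+3|J|)$ and $(1-\frac1{n+1},1)$, respectively. By (12), for almost every $r\in(0,1)$,
$$\operatorname{cov}\mu_E(r)=m\{w\in E:w_k>r\}+\omega_E\operatorname{cov}\gamma_{J_E}(r),$$
$$\operatorname{cov}\mu_{j,J}(r)=\operatorname{cov}\nu_{j,J}(r)+\operatorname{cov}\gamma_J(r).$$
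By (8), $\operatorname{cov}\nu(r)=\kappa\int_0^rs^{\theta-1}(r-s)^{-\alpha}\mathrm ds=r^k$. Also, $m\{w\in D:w_k>r\}=1-r^k$. By (13), the functions $\operatorname{cov}\mu$ of the listed measures therefore add up to $1$ almost everywhere.

Lemma 3 now gives a random family of disjoint intervals. Their expected total length is $1$, so they fill $(0,1)$ almost surely. The measures $\mu_E$ have total mass $m(D)=1$, and any two of their intervals meet. Hence exactly one interval with a label $E$ is nonempty, almost surely. The same holds for the labels $n$, because the $\mu_n$ have total mass $\kappa B(\theta,1-\alpha)=1$.

*Part 4: removing the randomness.* The interval with label $E$ is nonempty with probability $m(E)$. By Lemma 2(a), there is a regular map from the box $E$ to $\Delta^{\mathbb N}$ whose distribution is that of the packing conditioned on this event. Together, these maps form a regular map on $D$ whose distribution is that of the packing. We convert its intervals as follows.

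- On a box $E\in\mathcal E$, the interval with label $E$ is $(0,z')$, with $z'$ uniform on $J_E+4|J_E|$. Hence $(E,w_k,z')$ is a joint of type $J_E$ and weight $\omega_E$. In general $z'\ne w_k+4|J_E|$, but the definition of a joint involves only the marginals.
- Let $E_{j,J}$ be the interior of the set where the interval $(s,z')$ with label $(j,J)$ is nonempty, and let $t=z'-4|J|$. Then $m(E_{j,J})=|J|$. We take $(s,t)$ as a tile on $E_{j,J}$, with intensity $\nu_{j,J}$. The triple $(E_{j,J},t,z')$ is a joint of type $J$ and weight $1$.
- Let $E_n$ be the interior of the set where the interval with label $n$ is nonempty. We take this interval as a tile on $E_n$, with intensity $\mu_n$.

Finally, we fill all these joints by Lemma 4.

*Conclusion.* The tiles inside the joints have total intensity $\gamma$, so by (13) the total intensity is $\nu$. At almost every $w$, the tiles and joints listed in Part 4 fill $(w_k,1)$. Properties 1 and 2 thus follow from Lemma 4(a) and (b).

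By Lemma 4(c), every right endpoint $t<1$ of a tile is the limit of a strictly decreasing sequence of cuts. If $(s',t')$ is a tile with $t\le s'$, one of these cuts lies in $(t,t')$. It is not in $(s',t')$, so it lies in $(t,s']$. This proves property 3.

Almost every $w$ belongs to one of the open sets $E_n$. Let $(E,q)$ be a cut. By property 2, we have $w'_k+q\le1-\frac1{n+1}$ for almost every $w'\in E\cap E_n$. Since this set is open, the inequality holds on all of it, by continuity. This proves property 4. ∎

## REFERENCES

[1] G. O. Berger and R. M. Jungers, "Online complexity estimation for repetitive scenario design," arXiv:2509.02103, 2025.

[2] G. Calafiore and M. C. Campi, "Uncertain convex programs: randomized solutions and confidence levels," *Math. Program.*, vol. 102, 2005.

[3] M. C. Campi and S. Garatti, "The exact feasibility of randomized solutions of uncertain convex programs," *SIAM J. Optim.*, vol. 19, 2008.

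[4] G. C. Calafiore, "Random convex programs," *SIAM J. Optim.*, vol. 20, 2010.

[5] L. Romao, A. Papachristodoulou, and K. Margellos, "On the exact feasibility of convex scenario programs with discarded constraints," *IEEE Trans. Autom. Control*, vol. 68, 2023.

[6] G. C. Calafiore, "Exact risk-complexity laws for projective boundaries in scenario optimization and distribution-free certification," arXiv:2609.01355, 2026.

[7] S. Garatti and M. C. Campi, "Risk and complexity in scenario optimization," *Math. Program.*, vol. 191, 2022.

[8] S. Garatti and M. C. Campi, "Non-convex scenario optimization," *Math. Program.*, vol. 209, 2025.

[9] G. C. Calafiore, "Foundations and limits of risk guarantees for scenario decisions," arXiv:2612.34351, 2026.

[10] J. Møller and S. Zuyev, "Gamma-type results and other related properties of Poisson processes," *Adv. Appl. Probab.*, vol. 28, 1996.

[11] J. Bertoin, *Lévy Processes*. Cambridge University Press, 1996.

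[12] J. Pitman and M. Yor, "Random discrete distributions derived from self-similar random sets," *Electron. J. Probab.*, vol. 1, 1996.

[13] A. Gnedin and J. Pitman, "Self-similar and Markov composition structures," *Zap. Nauchn. Sem. POMI*, vol. 326, 2005.

[14] B. Efron, "The convex hull of a random set of points," *Biometrika*, vol. 52, 1965.

[15] B. Gärtner and E. Welzl, "A simple sampling lemma: analysis and applications in geometric optimization," *Discrete Comput. Geom.*, vol. 25, 2001.

[16] C. Buchta, "An identity relating moments of functionals of convex hulls," *Discrete Comput. Geom.*, vol. 33, 2005.
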